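# A Short Convergence Proof for Sequential Tree-Reweighted Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kolmogorov proved that sequential tree-reweighted message passing (TRW-S) never lowers its bound on the energy, that the bound stalls exactly under weak tree agreement, and that a subsequence of the iterates converges to a point of weak tree agreement. Voráček and Werner later proved full convergence of a pairwise variant, using a potential function with exponential weights on sorted coordinates. We give a proof that needs neither subsequences nor a potential function. It rests on one observation: whenever the minimum over a set of tree energies falls, the minimum over a strictly larger set rises by a comparable amount. Downward induction on the set then shows that each of these energies has finite total variation. The argument applies to TRW-S as originally stated, with any trees, weights, and update orders. It yields Kolmogorov's theorems in full, with convergence of the whole sequence to a fixed point.

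**Index Terms**—Energy minimization, message passing, Markov random fields, weak tree agreement, convergence.

## 1 INTRODUCTION

Finding a most probable configuration of a pairwise Markov random field means minimizing an energy

$$E(\mathbf x\mid\theta)=\theta_{const}+\sum_{s\in\mathcal V}\theta_s(x_s)+\sum_{(s,t)\in\mathcal E}\theta_{st}(x_s,x_t).\tag{1}$$

Here $(\mathcal V,\mathcal E)$ is a finite graph, each label $x_s$ ranges over a finite set, and the parameters $\theta$ are real. The problem is NP-hard. A widely used approach, due to Wainwright et al. [7], writes the energy as a convex combination of energies on trees. Minimizing each of these separately gives a lower bound, which one then tries to raise.

### 1.1 Convergence of Tree-Reweighted Message Passing

Kolmogorov's TRW-S algorithm [2] raises the bound by averaging the min-marginals of the trees at one node or edge at a time. The bound alone cannot certify convergence, since it may stay constant while the iterates move. Two ways around this difficulty are known.

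Kolmogorov first shows that the bound eventually increases unless *weak tree agreement* (WTA) holds [2, Theorem 3.4]. He then bounds the parameters, extracts a limit point, restarts the algorithm there, and uses continuity of the updates to conclude that the limit point satisfies WTA [2, Theorem 3.6].

Voráček and Werner [5] give the simplest earlier argument known to us. They treat the energies of all configurations in all subproblems as coordinates of one vector. They sort these coordinates, weight them geometrically, and show that for a suitable ratio the weighted sum improves in proportion to the step length. This gives full convergence for a variant that averages two subproblems at a time.

Our contribution is to replace these arguments by an induction on subsets (Lemma 3.4). We follow the minimum of the coordinates over *every* subset, and charge each fall of such a minimum to a rise of the minimum over a set with one more element. The minimum over all coordinates has no larger set to charge, which starts the induction. At singletons the induction gives convergence.

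We owe three things to [5]: the choice of coordinates, the argument that they are bounded, and, in essence, the one-step property that is the hypothesis of our lemma [5, Lemma 2.8]. The potential of [5] could also be applied to TRW-S, one label at a time. Thus it is the proof that we offer as new, rather than the phenomenon of full convergence. We also reprove [2, Theorem 3.4], following Kolmogorov's idea that the sets of optimal configurations shrink.

### 1.2 Other Related Work

Schlesinger and Antoniuk [4] showed that max-sum diffusion approaches the set defined by arc consistency. Limit-point arguments were extended to higher-order message passing in [3], and to general block-coordinate descent by Werner et al. [8]. Geometrically weighted sums of sorted coordinates also appear in the work of Hendrickx and Tsitsiklis [1] on consensus dynamics.

### 1.3 Outline

Section 2 fixes notation. Section 3 describes the algorithm, states the two main theorems, and proves them. Section 4 compares the proof with its predecessors. Appendix A verifies a standard formula for trees.

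## 2 NOTATION AND BACKGROUND

Let $\mathcal X$ be the set of configurations $\mathbf x$, and let $\Phi(\theta)=\min_{\mathbf x}E(\mathbf x\mid\theta)$. An *element* $\omega$ is a node or an edge, and $\mathbf x_\omega$ is the label or pair of labels that $\mathbf x$ assigns to it. The *min-marginal* of $f:\mathcal X\to\mathbb R$ at $\omega$ is

$$(m_\omega f)(\mathbf x)=\min\{f(\mathbf z):\mathbf z_\omega=\mathbf x_\omega\}.$$

It depends only on $\mathbf x_\omega$, is at most $f$, and has the same minimum as $f$. To treat nodes and edges together, we define the *local costs*

$$\nu_s(\mathbf x\mid\theta)=\theta_s(x_s),\qquad \nu_{st}(\mathbf x\mid\theta)=\theta_s(x_s)+\theta_{st}(x_s,x_t)+\theta_t(x_t).$$

### 2.1 Reparameterization

Two parameter vectors are *reparameterizations* of each other if they define the same energy function. A vector $\theta$ is *supported* on a tree $T$ if its node and edge terms vanish outside $T$. Such a vector is in *canonical normal form* if:

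- **(C1)** for each edge $(s,t)$ of $T$, in either orientation, $\min_j\{\theta_s(j)+\theta_{st}(j,k)\}$ does not depend on $k$;
- **(C2)** $\min_{\mathbf x}\nu_\omega(\mathbf x\mid\theta)=0$ for each element $\omega$ of $T$.

Two sweeps of belief propagation, followed by moving constants into $\theta_{const}$, reparameterize any vector supported on $T$ into this form [6]. The result has the following familiar description, proved in Appendix A.

**Lemma 2.1.** *Let $\theta$ be in canonical normal form on $T$, and let $g=E(\cdot\mid\theta)-\Phi(\theta)$. On the nodes and edges of $T$,*

$$\theta_{const}=\Phi(\theta),\qquad \theta_s=m_sg,\qquad \theta_{st}=m_{st}g-m_sg-m_tg.\tag{2}$$

### 2.2 Convex Combination of Trees

Fix a finite family $\mathcal T$ of trees covering the graph, with weights $\rho^T>0$ that sum to one. Let $\mathcal T_\omega$ be the set of trees containing $\omega$, and let $\rho_\omega$ be their total weight. Let $\mathcal A$ be the space of tuples $\boldsymbol\theta=(\theta^T)_{T\in\mathcal T}$ with $\theta^T$ supported on $T$. If $\bar\theta$ is the input vector and

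$$\sum_T\rho^TE(\cdot\mid\theta^T)=E(\cdot\mid\bar\theta),\tag{3}$$

then minimizing term by term gives the lower bound

$$\Phi_\rho(\boldsymbol\theta):=\sum_T\rho^T\Phi(\theta^T)\le\Phi(\bar\theta).\tag{4}$$

The *slack* of $\boldsymbol\theta$ is the tuple $g$ of nonnegative functions $g^T=E(\cdot\mid\theta^T)-\Phi(\theta^T)$.

## 3 SEQUENTIAL TREE-REWEIGHTED MESSAGE PASSING ALGORITHM

Fig. 1 restates the algorithm of [2] in this notation.

> Start from any $\boldsymbol\theta\in\mathcal A$ satisfying (3), and repeat the following *pass*. Visit all elements in some order, which may change from pass to pass. The *step* at $\omega$ does nothing if $|\mathcal T_\omega|<2$. Otherwise:
>
> **(a)** For each $T\in\mathcal T_\omega$, reparameterize $\theta^T$, keeping it supported on $T$, so that $\nu_\omega(\cdot\mid\theta^T)=m_\omega g^T$.
>
> **(b)** Compute the mean of these local costs with weights $\rho^T/\rho_\omega$. For each $T\in\mathcal T_\omega$, change the terms occurring in $\nu_\omega(\cdot\mid\theta^T)$ so that it equals this mean.

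Fig. 1. The TRW-S algorithm.

Operation (a) normalizes the local cost to have minimum zero. This is the convention under which the theorems of [2] are stated. Another normalization would only shift the tree energies by constants of weighted sum zero, changing neither the slack nor the bound.

We use the algorithm only through its effect on energies. For a tuple $y=(y^T)$ of functions on $\mathcal X$, define

$$\bar m_\omega y=\sum_{T\in\mathcal T_\omega}\frac{\rho^T}{\rho_\omega}\,m_\omega y^T,\qquad
(F_\omega y)^T=\begin{cases}(y^T-m_\omega y^T)+\bar m_\omega y,&T\in\mathcal T_\omega,\\ y^T,&T\notin\mathcal T_\omega.\end{cases}\tag{5}$$

Operation (a) preserves each tree energy, and (b) adds $\bar m_\omega g-m_\omega g^T$ to it for $T\in\mathcal T_\omega$. So a step from $\boldsymbol\theta$ to $\hat{\boldsymbol\theta}$ satisfies

$$E(\cdot\mid\hat\theta^T)=\Phi(\theta^T)+(F_\omega g)^T\qquad\text{for all }T.\tag{6}$$

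Four properties can be read off from (5):

- **(F1)** If $y\ge0$, then $F_\omega y\ge0$.
- **(F2)** $F_\omega$ preserves $\sum_T\rho^Ty^T$. In particular, the algorithm maintains (3).
- **(F3)** Adding a constant to each $y^T$ changes each $(F_\omega y)^T$ only by a constant.
- **(F4)** All functions $(F_\omega y)^T$ with $T\in\mathcal T_\omega$ have the same min-marginal at $\omega$, namely $\bar m_\omega y$.

### 3.1 Weak Tree Agreement

Let $OPT(\boldsymbol\theta)$ be the collection of the sets $OPT^T=\{\mathbf x:g^T(\mathbf x)=0\}$ of optimal configurations. Inclusion between collections is understood tree by tree.

**Definition 3.1 ([2]).** *A collection $\mathbf S=(\mathbf S^T)$ of nonempty subsets of $\mathcal X$ is **consistent** if, for every element $\omega$, all $T,T'\in\mathcal T_\omega$, and every $\mathbf x\in\mathbf S^T$, some $\mathbf z\in\mathbf S^{T'}$ has $\mathbf z_\omega=\mathbf x_\omega$. A tuple $\boldsymbol\theta$ satisfies **WTA** if there is a consistent $\mathbf S\subseteq OPT(\boldsymbol\theta)$.*

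### 3.2 Analysis of the Algorithm: Main Theorems

The first theorem is [2, Theorem 3.4].

**Theorem 3.2.** *Run TRW-S from $\boldsymbol\theta$.*

1. *No step decreases $\Phi_\rho$ or any $\Phi(\theta^T)$.*
2. *If $\boldsymbol\theta$ violates WTA, then $\Phi_\rho$ increases after finitely many steps.*
3. *If $\boldsymbol\theta$ satisfies WTA with collection $\mathbf S$, then so does every later iterate, and $\Phi_\rho$ stays constant.*

The second contains the convergence theorem [2, Theorem 3.6], in which Part 1 is asserted only for a subsequence.

**Theorem 3.3.** *Let $\boldsymbol\theta_n$ be the iterate after $n$ steps of TRW-S, and let $\tilde{\boldsymbol\theta}_n$ be obtained by putting each of its tree vectors into canonical normal form. Then:*

1. *$\tilde{\boldsymbol\theta}_n$ converges to some $\boldsymbol\theta_*\in\mathcal A$.*
2. *$\Phi_\rho(\tilde{\boldsymbol\theta}_n)$ converges to $\Phi_\rho(\boldsymbol\theta_*)$.*
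3. *$\boldsymbol\theta_*$ satisfies WTA. It is even a fixed point: its tree vectors are in canonical normal form and coincide on shared nodes and edges.*

### 3.3 Analysis of the Algorithm: Proofs

The convergence proof uses only Part 1 of Theorem 3.2.

#### 3.3.1 Proof of Theorem 3.2

Part 1 follows from (6) and (F1).

For the other parts, let $T\in\mathcal T_\omega$. By (5), $(F_\omega g)^T(\mathbf x)$ is a sum of nonnegative terms. They all vanish exactly when $g^T(\mathbf x)=0$ and $m_\omega g^{T'}(\mathbf x)=0$ for all $T'\in\mathcal T_\omega$. In words:

> **(Z)** The zeros of $(F_\omega g)^T$ are those $\mathbf x\in OPT^T$ for which every $T'\in\mathcal T_\omega$ has an optimal configuration agreeing with $\mathbf x$ on $\omega$.

For $T\notin\mathcal T_\omega$, the zero set is just $OPT^T$.

If $\mathbf S\subseteq OPT(\boldsymbol\theta)$ is consistent, then each $(F_\omega g)^T$ vanishes on the nonempty set $\mathbf S^T$. By (6), $\Phi(\theta^T)$ is unchanged and the members of $\mathbf S^T$ remain optimal. Induction gives Part 3.

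Suppose that $\Phi_\rho$ never increases. By Part 1, every $\Phi(\theta^T)$ is constant, so each step replaces the slack $g$ by $F_\omega g$. By (Z), the finite sets $OPT^T$ can only shrink, so they settle at some $\mathbf S\subseteq OPT(\boldsymbol\theta)$. A further pass visits every element and removes nothing. By (Z), $\mathbf S$ is consistent, which proves Part 2. $\square$

#### 3.3.2 Proof of Theorem 3.3

The main step concerns arbitrary sequences of vectors.

**Lemma 3.4.** *Let $P$ be a finite set, let $c>0$, and let $y_0,y_1,\dots$ be a bounded sequence in $\mathbb R^P$. Suppose that whenever a coordinate $p$ falls by $\delta>0$ from $y_n$ to $y_{n+1}$, some coordinate $q$ rises by at least $c\delta$ in the same step and satisfies $y_{n+1}(q)\le y_{n+1}(p)$. Then $\sum_n|y_{n+1}(p)-y_n(p)|<\infty$ for every $p$. In particular, $y_n$ converges.*

**Proof.** For nonempty $A\subseteq P$, let $\mu_n(A)=\min_{p\in A}y_n(p)$. Let $D(A)$ be the sum of all the falls of this sequence, and $U(A)$ the sum of all its rises. Since the sequence is bounded, $D(A)<\infty$ implies $U(A)<\infty$.

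Suppose that $\mu_n(A)-\mu_{n+1}(A)=\delta>0$. A coordinate $p\in A$ attaining $\mu_{n+1}(A)$ has fallen by at least $\delta$. So some $q$ rises by at least $c\delta$ and satisfies

$$y_n(q)<y_{n+1}(q)\le\mu_{n+1}(A)<\mu_n(A).$$

Thus $q\notin A$, and $q$ attains the minimum over $A\cup\{q\}$ both before and after the step. That minimum therefore rises by at least $c\delta$. Summing over $n$ gives

$$c\,D(A)\le\sum_{q\in P\setminus A}U(A\cup\{q\}).\tag{7}$$

For $A=P$, the sum is empty. By downward induction on $|A|$, all $D(A)$ and $U(A)$ are finite. Take $A=\{p\}$. $\square$

Let $g_n$ be the slack of $\boldsymbol\theta_n$, and let $\omega_n$ be the element visited next. Define

$$y_0=g_0,\qquad y_{n+1}=F_{\omega_n}y_n,$$

and view $y_n$ as a vector indexed by $P=\mathcal T\times\mathcal X$. By (6), (F3), and induction, $y_n^T$ differs from $g_n^T$ by a constant, so

$$g_n^T=y_n^T-\min y_n^T.\tag{8}$$

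*The sequence $y_n$ converges.* It is bounded, because $y_n\ge0$ by (F1) and $\sum_T\rho^Ty_n^T$ is independent of $n$ by (F2). We check the other hypothesis of Lemma 3.4 with $c=\min_T\rho^T$.

Suppose that coordinate $(T,\mathbf x)$ falls by $\delta>0$ from $y$ to $F_\omega y$. For $T'\in\mathcal T_\omega$, put

$$d_{T'}=\bar m_\omega y(\mathbf x)-m_\omega y^{T'}(\mathbf x).$$

Then $d_T=-\delta$ and $\sum_{T'\in\mathcal T_\omega}\rho^{T'}d_{T'}=0$. Since the weights sum to at most one, some $T'$ has $d_{T'}\ge\rho^T\delta\ge c\delta$. Let $\mathbf z$ minimize $y^{T'}$ subject to $\mathbf z_\omega=\mathbf x_\omega$. By (5), coordinate $(T',\mathbf z)$ rises by $d_{T'}$ and ends at

$$\bar m_\omega y(\mathbf x)\le(F_\omega y)^T(\mathbf x).$$

So the lemma applies, and $y_n$ has a limit $y_*$.

*Parts 1 and 2.* By (8), $g_n^T$ converges to $g_*^T=y_*^T-\min y_*^T$. Each $\Phi(\theta_n^T)$ also converges, since these sequences are nondecreasing and their weighted sum is bounded by (4). Formula (2) expresses $\tilde\theta_n^T$ continuously in terms of $\Phi(\theta_n^T)$ and $g_n^T$. Hence $\tilde{\boldsymbol\theta}_n$ converges to some $\boldsymbol\theta_*\in\mathcal A$, whose slack is $g_*$. Part 2 holds because $\Phi_\rho$ is continuous.

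*Part 3.* Let $T,T'\in\mathcal T_\omega$. By (F4), $m_\omega y_n^T=m_\omega y_n^{T'}$ after each of the infinitely many visits to $\omega$. Hence $m_\omega y_*^T=m_\omega y_*^{T'}$. Subtracting from each side its minimum gives

$$m_\omega g_*^T=m_\omega g_*^{T'}.\tag{9}$$

If $\mathbf x$ is optimal for $\theta_*^T$, the left side vanishes at $\mathbf x$. So does the right side, which means that some optimal configuration for $\theta_*^{T'}$ agrees with $\mathbf x$ on $\omega$. Thus $OPT(\boldsymbol\theta_*)$ is itself consistent, and WTA holds. Finally, (C1) and (C2) pass to the limit, and (2) and (9) show that the tree vectors coincide on shared elements. $\square$

## 4 DISCUSSION AND CONCLUSIONS

Convergence of TRW-S comes down to inequality (7). In contrast with [2], the proof extracts no subsequence and never restarts the algorithm from a limit point. It does not use the fact that a violation of WTA forces progress, and it needs no separate bounds on constant, node, and edge parameters. The schedule plays no role until Part 3, where it suffices that every element is visited infinitely often.

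In contrast with [5], there is no potential to find. The sorting permutation, the rule for ties, the rearrangement inequality, and the tuned geometric series all disappear. The two arguments are nevertheless related. If $y_{(1)}\le\dots\le y_{(N)}$ are the coordinates of $y$, then grouping subsets by their first member gives

$$\sum_{A\ne\emptyset}t^{|A|}\min_{p\in A}y(p)=t\sum_{k=1}^N(1+t)^{N-k}y_{(k)}.$$

Up to sign and scale, the right side is the potential of [5]. Our proof shows that the terms on the left can be handled one at a time, without being balanced against each other.

Lemma 3.4 also gives the general convergence result [5, Theorem 2.9]. There one minimizes $\max_i(a_i^\top u+b_i)$ by coordinate descent, and the values of the affine functions are assumed to stay bounded. An update moves $u_j$ by some amount $d$, so that the largest function with $a_{ij}>0$ equals the largest with $a_{ij}<0$. Let $\alpha$ and $\beta$ be the smallest and largest nonzero $|a_{ij}|$. One of those two functions has fallen by at least $\alpha|d|$ and ends at least as high as every function that changed. No function rises by more than $\beta|d|$. So the lemma applies to $y(i)=-(a_i^\top u+b_i)$ with $c=\alpha/\beta$, and the step lengths $|d|$ are summable.

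In both settings, finite total variation implies that only $O(1/\varepsilon)$ steps change $y$ by $\varepsilon$ or more, as in [5]. The hidden constant depends on the instance, and the value supplied by our induction is far too large to be of practical use. It would be interesting to know whether tree structure permits a much smaller one.

## APPENDIX A

### PROOF OF LEMMA 2.1

Let $\kappa$ be the constant in (C1) for an oriented edge $(s,t)$, so that

$$\min_j\{\theta_s(j)+\theta_{st}(j,k)+\theta_t(k)\}=\kappa+\theta_t(k).$$

Minimizing over $k$ and using (C2) on both sides gives $\kappa=0$. Therefore, if $s$ is a leaf with neighbor $t$, minimizing the energy over $x_s$ simply deletes the terms $\theta_s$ and $\theta_{st}$. Pruning leaves until only the node or edge $\omega$ remains yields

$$m_\omega E(\cdot\mid\theta)=\theta_{const}+\nu_\omega(\cdot\mid\theta).$$

Minimizing once more gives $\Phi(\theta)=\theta_{const}$ by (C2). Hence $\nu_\omega(\cdot\mid\theta)=m_\omega g$ for every element of $T$, and (2) follows. $\square$

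## REFERENCES

[1] J.M. Hendrickx and J.N. Tsitsiklis, "Convergence of Type-Symmetric and Cut-Balanced Consensus Seeking Systems," *IEEE Trans. Automatic Control*, vol. 58, no. 1, 2013. Extended version: arXiv:1102.2361.

[2] V. Kolmogorov, "Convergent Tree-Reweighted Message Passing for Energy Minimization," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 28, no. 10, pp. 1568-1583, 2006.

[3] V. Kolmogorov, "A New Look at Reweighted Message Passing," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 37, no. 5, 2015. arXiv:1309.5655.

[4] M.I. Schlesinger and K. Antoniuk, "Diffusion Algorithms and Structural Recognition Optimization Problems," *Cybernetics and Systems Analysis*, vol. 47, pp. 175-192, 2011.

[5] V. Voráček and T. Werner, "Convergence of Some Convex Message Passing Algorithms to a Fixed Point," *Proc. Int'l Conf. Machine Learning*, PMLR 235, 2024. arXiv:2403.07004.

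[6] M.J. Wainwright, T.S. Jaakkola, and A.S. Willsky, "Tree Consistency and Bounds on the Performance of the Max-Product Algorithm and Its Generalizations," *Statistics and Computing*, vol. 14, no. 2, pp. 143-166, 2004.

[7] M.J. Wainwright, T.S. Jaakkola, and A.S. Willsky, "MAP Estimation via Agreement on (Hyper)Trees: Message-Passing and Linear-Programming Approaches," *IEEE Trans. Information Theory*, vol. 51, no. 11, pp. 3697-3717, 2005.

[8] T. Werner, D. Průša, and T. Dlask, "Relative Interior Rule in Block-Coordinate Descent," *Proc. Conf. Computer Vision and Pattern Recognition*, 2020.
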